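# HOW LIGHT MUST THE TAILS BE FOR FRIEDMAN'S PROJECTION INDEX?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall showed that Friedman's Legendre index gives $\sqrt n$-consistent orientation estimates for smooth, compactly supported densities. We determine how far compact support can be relaxed. We treat standardized, twice differentiable densities with envelope $\exp(-a|y|^2/2)$, where $1/2<a<1$, with matching bounds on derivatives and a nondegenerate best direction. We find the minimax rate for this direction. It is $n^{-1/2}$ if and only if $a>2/3$. The Legendre estimator needs lighter tails. With a nonrandom number of terms $m\to\infty$, $m\le n$, its global maximizer is uniformly $\sqrt n$-consistent if and only if $m$ lies, up to constants, between $n^{1/(8a-4)}(\log n)^{1/4}$ and $n^{1/3}$. Such $m$ exist only when $a>7/8$. For $a\le7/8$ we find the exact exponent of its best worst-case rate, which changes form at $a=3/4$.

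*Key words and phrases.* Chi-squared divergence, degenerate $U$-process, Legendre polynomials, minimax lower bound, projection pursuit.

## 1. Introduction

Exploratory projection pursuit looks for the direction in which a distribution is least normal. Friedman's [6] index of nonnormality is half the chi-squared divergence of a projection from $N(0,1)$. It is estimated from the first $m$ terms of a Legendre series.

Hall [10] showed that, for a smooth density with compact support and for $m$ in a suitable band, a local maximum of the estimated index is $\sqrt n$-consistent for the best direction. He also observed that the index is infinite unless the tails are about as light as $e^{-v^2/4}$. The gap between these two conditions contains the normal mixtures with moderate component variances, which are the standard models of clustering.

We close the gap for tails of size $e^{-av^2/2}$. There turn out to be three different thresholds. The index is finite when $a>1/2$. Its maximizer can be estimated at rate $n^{-1/2}$ when $a>2/3$. The Legendre method achieves that rate only when $a>7/8$. The table gives the exponent $\gamma$ in the best worst-case rate $n^{-\gamma+o(1)}$ over the class (2.2) below. Its last column refers to the global maximizer, with nonrandom $m\to\infty$, $m\le n$.

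| Tail exponent | All estimators | Legendre estimator |
|---|---|---|
| $1/2<a\le2/3$ | $2-1/a$ | $(4a-2)/(8a^2-4a+1)$ |
| $2/3\le a\le3/4$ | $1/2$ | $(4a-2)/(8a^2-4a+1)$ |
| $3/4\le a\le7/8$ | $1/2$ | $(8a-4)/(8a-1)$ |
| $7/8\le a<1$ | $1/2$ | $1/2$ |

Thus part of the sensitivity to tails belongs to the index, and part belongs to the polynomials. At $a=2/3$, for example, the best exponent is $1/2$ and the Legendre exponent is $6/17$.

The closest earlier work is [10]. The upper limit $n^{1/3}$, and a sketch of its necessity, are given there. Hall [9] treats an entropy index by kernel methods. Cook, Buja and Cabrera [4] discuss the weight that the Legendre index gives to the tails, and Kavaliauskas [12] studies the choice of $m$ by simulation. Rates for integral functionals, as functions of smoothness, go back to Bickel and Ritov [2] and Birgé and Massart [3]. Our estimator in Section 3 is a localized version of the kernel $U$-statistics used in that literature. Berrett and Samworth [1] give sufficient conditions for efficient estimation of divergences without compact support. Han, Jiao and Weissman [11] obtain minimax rates for divergences between discrete distributions with bounded likelihood ratio. We know of no earlier determination of the tail thresholds for orientation.

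Section 2 defines the class and constructs the examples. Section 3 treats arbitrary estimators, and Section 4 the Legendre estimator.

As in [10], the data $Y_1,\dots,Y_n$ are independent copies of a $p$-vector $Y$ with density $g$, zero mean and identity covariance. The dimension $p\ge2$ is fixed. We write $\phi,\Phi$ for the standard normal density and distribution function, $\Omega$ for the unit sphere, and $g_\theta$ for the density of $\theta\cdot Y$. Put $\langle y\rangle=1+|y|$ and $d(\theta,\theta')=\arccos|\theta\cdot\theta'|$. The symbol $\partial$ without a subscript denotes differentiation in $\theta$ along a unit-speed great circle. Bounds involving it are uniform over circles. The symbols $\lesssim$ and $\asymp$ hide constants.

## 2. Tails and the index

Let $f_\theta$ be the density of $2\Phi(\theta\cdot Y)-1$. Friedman's index is
$$I(\theta)=\int_{-1}^1f_\theta^2-\tfrac12=\tfrac12\int g_\theta^2/\phi-\tfrac12. \tag{2.1}$$
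Fix $1/2<a<1$ and put $w(v)=e^{-av^2/2}$. For $h\in C^2(\mathbb R^p)$, let $\|h\|_a$ be the least $C$ such that every partial derivative of order $j=0,1,2$ is bounded by $C\langle y\rangle^jw(|y|)$. Let $\mathcal G=\mathcal G(a,L,\kappa)$ consist of the standardized densities such that, for some $\theta_1=\theta_1(g)$,
$$\|g\|_a\le L,\qquad I(\theta_1)-I(\theta)\ge\kappa\,d(\theta,\theta_1)^2\quad\text{for all }\theta\in\Omega. \tag{2.2}$$
Our upper bounds hold for all $L,\kappa>0$, and the symbols $O_p,o_p$ are uniform over $\mathcal G$. **Our lower bounds assume $L\ge L_0$ and $\kappa\le\kappa_0$**, for constants depending only on $a$ and $p$ that are chosen below.

A finite normal mixture has $\|g\|_a<\infty$ if all eigenvalues of its component covariance matrices are less than $1/a$. In terms of variance, the three thresholds are therefore $2$, $3/2$ and $8/7$.

The last two have simple informal explanations. The influence function of $I$ is of size $g_\theta/\phi$, and $\int w^3/\phi^2$ is finite when $a>2/3$. A polynomial of degree $m$ does not resolve the last $m^{-2}$ of the interval $(-1,1)$, which contributes about $m^{2-4a}$ to $I$. When $m=n^{1/3}$, this is below $n^{-1/2}$ only if $a>7/8$.

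**Smoothness in $\theta$.** Define $h_\theta$ for signed $h$ by integrating over hyperplanes. If $e$ is the tangent to the circle, then
$$\partial h_\theta=-\partial_v\{(e\cdot y)h\}_\theta,\qquad \partial^2h_\theta=\partial_v^2\{(e\cdot y)^2h\}_\theta+\partial_v(vh_\theta).$$
Since $w(|y|)$ factorizes in any orthogonal coordinates,
$$|\partial^i\partial_v^jh_\theta(v)|\lesssim\|h\|_a\langle v\rangle^{i+j}w(v),\qquad i+j\le2. \tag{2.3}$$
Because $2a>1$, it follows that $g\mapsto I$ is continuous from $\|\cdot\|_a$ to $C^2(\Omega)$.

**Examples.** Write $y=(v,z)$ with $z\in\mathbb R^{p-1}$, and let $e_1,e_2$ be the directions of $v$ and $z_1$. Take a nonzero $\zeta\in C_c^\infty(\mathbb R)$ with $|\zeta|\le1/2$, orthogonal to $1,v,v^2$ under $\phi$. Let $g_0$ be $1+\zeta(v)$ times the standard $p$-variate normal density. By Mehler's formula, its index is $\frac12\sum_{j\ge3}c_j^2(\theta\cdot e_1)^{2j}$, where the $c_j$ are the normalized Hermite coefficients of $\zeta$. This has a nondegenerate maximum, attained only at $\pm e_1$.

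A small $C^2$ perturbation of this index has Hessian between two negative constants on fixed caps around $\pm e_1$, and is smaller than its maximum by a fixed amount elsewhere. Hence there are $\delta_0,L_0,\kappa_0>0$ such that every standardized density with $\|g-g_0\|_a\le\delta_0$ belongs to $\mathcal G(a,L_0,\kappa_0)$ and satisfies
$$d(\theta_1,e_1)\asymp|\nabla I(e_1)|. \tag{2.4}$$
In particular, we may take $\theta_1=e_1$ if $g$ is even in each coordinate of $z$.

Fix a smooth nonnegative radial bump supported in the unit ball. Given $h$, subtract from it the bump times a quadratic polynomial, chosen so that the result $h^\natural$ has vanishing moments of orders $0,1,2$. This operation is linear, is bounded in $\|\cdot\|_a$, and commutes with reflections.

Let $\iota$ be a smooth radial cutoff equal to one on a large ball. Let $\xi$ be a smooth compactly supported density on $\mathbb R^{p-1}$, even in each coordinate. Put
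$$g_c=g_0+\{(\iota-1)g_0\}^\natural,\qquad g_w=g_c+\delta\{w(v)\xi(z)\}^\natural .$$
Since $a<1$, we can choose the ball large and $\delta>0$ small so that both are densities, positive on the closed unit ball and within $\delta_0/2$ of $g_0$. Both have $\theta_1=e_1$, and $g_c$ has compact support.

Let $v_0$ be a large constant. For smooth $B$ vanishing on $[-v_0,v_0]$, put
$$h_B=\delta\{B(v)w(v)z_1\xi(z)\}^\natural .$$
If $|B^{(j)}(v)|\le c\langle v\rangle^j$ for $j\le2$, with $c$ small, then $g_w+h_B$ is a standardized density within $\delta_0$ of $g_0$. Its projection on $e_1$ does not depend on $B$. Integration by parts shows that its index has gradient $\Lambda(B)e_2$ at $e_1$, where
$$\Lambda(B)=\int(z_1h_B)_{e_1}\,(g_{e_1}/\phi)'\,dv
=c_1\int B\,\frac{vw^2}{\phi}\,dv+O\Big(\int|B|\langle v\rangle w\,dv\Big). \tag{2.5}$$
Here $c_1=\delta^2(1-a)\int z_1^2\xi$. The remainder comes from the moment correction, and its constant does not depend on $v_0$. Since $w/\phi\to\infty$, we may fix $v_0$ so that the remainder is at most half the main term whenever $B\ge0$ is supported in $[v_0,\infty)$.

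Finally, take $B$ equal to $\operatorname{sgn}v$ for large $|v|$. Modify it on a compact set so that the linear functional $\Lambda(B)$ vanishes, and multiply it by a small positive constant. Call the resulting density $g_b$. By (2.4) it has $\theta_1=e_1$. At $e_1$, in direction $e_2$, it satisfies
$$g_\theta(v)=\delta w(v),\qquad \partial g_\theta(v)=c_2|v|g_\theta(v)\qquad\text{for large }|v|, \tag{2.6}$$
with $c_2>0$.

**Probability bounds.** Write $X\prec x$ if $P(|X|>n^\varepsilon x)=O(n^{-D})$ for all $\varepsilon,D>0$. We also use this notation for nonrandom $X$.

Let $\bar Y$ be an independent copy of $Y$. For a symmetric kernel $H$, put
$$H^\circ(y,\bar y)=H(y,\bar y)-EH(y,Y)-EH(Y,\bar y)+EH(Y,\bar Y).$$
Proposition 2.4 and Section 2.5 of Giné, Latała and Zinn [7] give, for each fixed $k>2$,
$$\Big\|\sum_{i\ne j}H^\circ(Y_i,Y_j)\Big\|_{L^k}\lesssim n(EH^2)^{1/2}+n^{1/2}\sup_y\{EH(y,Y)^2\}^{1/2}+\sup|H|. \tag{2.7}$$
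The suprema are over the support. By Markov's inequality, the sum is $\prec$ the right side. Similarly, Bernstein's inequality gives
$$\sum_j\{h(Y_j)-Eh\}\prec(nEh^2)^{1/2}+\sup|h|.$$

All kernels below, and their $\theta$-derivatives of any fixed order, are bounded by a power of $n\langle y\rangle\langle\bar y\rangle$. Also, $P(|Y|>\log n)$ decreases faster than every power of $n$. In proving $\prec$ bounds we may therefore restrict to $|y|,|\bar y|\le\log n$ and ignore powers of $\langle y\rangle\langle\bar y\rangle$. A grid of polynomial size then makes these bounds simultaneous in $\theta$. We use both facts without further comment.

## 3. Arbitrary estimators

Put
$$\Delta_n=\begin{cases}\{(\log n)^{1/2}/n\}^{2-1/a},&1/2<a<2/3,\\ n^{-1/2}(\log n)^{3/4},&a=2/3,\\ n^{-1/2},&2/3<a<1.\end{cases}$$

**THEOREM 3.1.** *There is an estimator $\tilde\theta$, depending on $a$, with $d(\tilde\theta,\theta_1)=O_p(\Delta_n)$ uniformly over $\mathcal G$. If $L\ge L_0$ and $\kappa\le\kappa_0$, then for some $c>0$,*
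$$\liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{g\in\mathcal G}P\{d(\check\theta,\theta_1)\ge c\Delta_n\}\ge\tfrac13,$$
*where the infimum is over all estimators.*

The estimator widens its bandwidth as the envelope decreases, and ignores the region in which the envelope predicts less than one observation.

**PROOF OF THEOREM 3.1.** Define $T>0$ by $nw(T)=T$, and put $V_n=\int_0^Tv^2w^3\phi^{-2}\,dv$. Then $T\asymp(\log n)^{1/2}$, and direct integration gives
$$V_n\asymp n\Delta_n^2,\qquad T\,(w/\phi)(T)\lesssim(nV_n)^{1/2}. \tag{3.1}$$
The second relation follows by integrating over $[T-1/T,T]$ only.

*Lower bound.* Let $0\le\iota_n\le1$ be supported in $[v_0,T]$, equal to one on $[v_0+1,T-1/T]$, and satisfy $|\iota_n^{(j)}|\lesssim\langle v\rangle^j$. Take
$$B=c\,(nV_n)^{-1/2}\,\iota_n\,v\,w/\phi .$$
By (3.1), $g_w+h_B\in\mathcal G$ when $c$ is small. By (2.4) and (2.5), its best direction is at distance $\asymp c(V_n/n)^{1/2}\asymp c\Delta_n$ from that of $g_w$. On the other hand,
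$$\int h_B^2/g_w\lesssim\int B^2w\lesssim c^2/n,$$
where the moment correction is bounded by the Cauchy–Schwarz inequality. For small $c$, the two laws of the sample are therefore within $1/3$ in total variation. Le Cam's two-point argument gives the assertion.

*Upper bound.* Choose $\chi\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\chi(x-l)^2=1$. For $l\ge0$, put $v_l=(l+1)^{1/2}$ and
$$\omega_l(v)=\frac{\chi(v^2-l)}{\{2\phi(v)\}^{1/2}},\qquad N_l=\frac{nw(v_l)}{v_l},\qquad A_l=\frac{w(v_l)^2}{v_l\phi(v_l)},\qquad h_l=\frac{N_l^{-2/7}}{v_l}.$$
Let $k$ be a smooth even density supported in $[-1,1]$, and let $k_l=h_l^{-1}k(\cdot/h_l)$. Define $\tilde\theta$ to maximize
$$\tilde I(\theta)=\sum_{l:N_l\ge1}\frac1{n(n-1)}\sum_{i\ne j}H_l(Y_i,Y_j),\qquad H_l(y,\bar y)=\omega_l(\theta\cdot y)\,\omega_l(\theta\cdot\bar y)\,k_l\{\theta\cdot(y-\bar y)\}.$$

The support of $\omega_l$ has length $O(1/v_l)$, and $w$ and $\phi$ vary on it by bounded factors. The $N_l$ decrease geometrically. Comparison with $V_n$, followed by the Cauchy–Schwarz inequality, gives
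$$\sum_{N_l\ge1}v_l^2A_l^2/N_l\asymp\Delta_n^2,\qquad \sum_{N_l\ge1}v_lA_lN_l^{-4/7}\lesssim\Delta_n. \tag{3.2}$$

Put $G_l=\omega_lg_\theta$, so that $I+\frac12=\sum_l\|G_l\|_2^2$. By (2.3), $\|\partial^i\partial_v^jG_l\|_2\lesssim v_l^{i+j}A_l^{1/2}$ for $i+j\le2$. A retained term contributes
$$2\int(\partial G_l)(k_l*G_l-G_l)=O(v_lA_lN_l^{-4/7})$$
to $\partial(E\tilde I-I)$. The omitted terms contribute $O(\sum_{N_l<1}v_lA_l)$. This geometric sum is of the order of $v_lA_l$ at the last retained index, where $N_l\asymp1$. Hence (3.2) gives $\sup|\partial(E\tilde I-I)|\lesssim\Delta_n$.

Next apply Hoeffding's decomposition to $\tilde I-E\tilde I$. Let $z$ now denote the component of $y$ orthogonal to $\theta$. Under the product envelope in (2.2), powers of $\langle z\rangle$ integrate to constants. For $i=1,2$, the function $\partial^iEH_l(y,Y)$ vanishes unless $\theta\cdot y\in\operatorname{supp}\omega_l$, and is $O\{v_l^i\langle z\rangle^i(w/\phi)(v_l)\}$. The corresponding linear term has standard deviation $O(v_l^iA_lN_l^{-1/2})$.

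Likewise,
$$|\partial^iH_l|\lesssim\phi(v_l)^{-1}h_l^{-1-i}(\langle z\rangle+\langle\bar z\rangle)^i,$$
and this kernel vanishes unless both projections lie in $\operatorname{supp}\omega_l$ and within $h_l$ of each other. The corresponding degenerate term has standard deviation $O(v_l^iA_lN_l^{(2i-6)/7})$.

Take $i=1$. The supports have bounded overlap, so the second moments of the linear terms add, up to a constant. Thus (3.2) gives $\nabla(\tilde I-E\tilde I)(\theta_1)=O_p(\Delta_n)$.

Take $i=2$. Our bounds for the second and third terms of (2.7) are $N_l^{-1/2}$ and $N_l^{-6/7}$ times the bound for the first. Together with Bernstein's inequality, this yields
$$\sup|\partial^2(\tilde I-E\tilde I)|\prec\sum_{N_l\ge1}A_lN_l^{-2/7}.$$
The right side is bounded by a negative power of $n$, as is seen by splitting the sum at $l=\frac12\log n$.

With $d=d(\tilde\theta,\theta_1)$, condition (2.2) now gives
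$$\kappa d^2\le(\tilde I-I)(\tilde\theta)-(\tilde I-I)(\theta_1)\le O_p(\Delta_n)\,d+o_p(1)\,d^2 .$$
Therefore $d=O_p(\Delta_n)$. □

## 4. The Legendre estimator

Let $P_i$ be the Legendre polynomials and $p_i=(i+\frac12)^{1/2}P_i$. Let $\hat\theta$ be any measurable global maximizer of
$$\hat I_m(\theta)=\sum_{i=1}^m\Big[n^{-1}\sum_{j=1}^np_i\{2\Phi(\theta\cdot Y_j)-1\}\Big]^2 .$$
Assume that
$$L\ge L_0,\quad\kappa\le\kappa_0,\quad\text{and }m=m(n)\text{ is nonrandom, with }m\to\infty\text{ and }m\le n. \tag{4.1}$$

**THEOREM 4.1.** *Let $1/2<a<1$ and assume (4.1). Then $d(\hat\theta,\theta_1)=O_p(n^{-1/2})$ uniformly over $\mathcal G$ if and only if*
$$n^{1/(8a-4)}(\log n)^{1/4}\lesssim m\lesssim n^{1/3}. \tag{4.2}$$
*Such $m$ exist if and only if $a>7/8$. When (4.2) fails, $\sqrt n$-consistency fails at one of the two fixed densities $g_b$ and $g_c$.*

As $a\uparrow1$, the lower exponent tends to $1/4$, which is Hall's lower exponent for two derivatives and compact support.

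Put $s=4a-2$. For $a\le7/8$, put
$$q=\begin{cases}1+s+s^2/2,&1/2<a\le3/4,\\ s+3/2,&3/4\le a\le7/8,\end{cases}\qquad\gamma=s/q .$$

**THEOREM 4.2.** *Let $1/2<a\le7/8$, assume (4.1), and let $\varepsilon>0$. If $m\asymp n^{1/q}$, then $d(\hat\theta,\theta_1)=O_p(n^{-\gamma+\varepsilon})$ uniformly over $\mathcal G$. For every sequence $m$ allowed by (4.1),*
$$\liminf_{n\to\infty}\ \sup_{g\in\mathcal G}P\{d(\hat\theta,\theta_1)\ge n^{-\gamma-\varepsilon}\}>0 .$$

The change at $a=3/4$ occurs when the best $m$ passes $n^{2/5}$. Beyond that point a quadratic expansion of $\hat I_m$ is no longer available. We instead compare extreme values of its degenerate part over different sets of directions.

We prove the two theorems together, after six lemmas. The polynomial techniques in the first three are classical; see [5] and [13].

Let $\Pi$ be the orthogonal projection of $L^2(-1,1)$ onto polynomials of degree at most $m$. Its kernel is $K(u,\bar u)=\sum_{i=0}^mp_i(u)p_i(\bar u)$. Put $Q=1-\Pi$ and $I_m=\|\Pi f_\theta\|_2^2-\frac12$. We move freely between the variables
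$$v=\theta\cdot y,\qquad u=2\Phi(v)-1=\cos\psi,\quad 0<\psi<\pi .$$
Put $H_\theta(y,\bar y)=K(u,\bar u)$ and $\ell_\theta(y)=EH_\theta(y,Y)=(\Pi f_\theta)(u)$. Then
$$\hat I_m+\tfrac12=(1-n^{-1})(I_m+\tfrac12+2S_1)+S_2+S_3, \tag{4.3}$$
where
$$S_1=\frac1n\sum_j\{\ell_\theta(Y_j)-E\ell_\theta\},\qquad S_2=\frac1{n^2}\sum_{i\ne j}H^\circ_\theta(Y_i,Y_j),\qquad S_3=\frac1{n^2}\sum_jH_\theta(Y_j,Y_j).$$

We begin with the bias. Put $b_m=m^{-s}(\log m)^{s/4}$.

**LEMMA 4.1.** *Uniformly over $\mathcal G$, $|\partial^2I_m|\lesssim1$ and $|\partial(I-I_m)|\lesssim b_m$. For $g=g_b$ and all large $m$, $|\nabla I_m(\theta_1)|\asymp b_m$.*

**PROOF.** By (2.3), $\|\partial^if_\theta\|_2\lesssim1$ for $i\le2$. This gives the first assertion.

Define $t$ by $1-\Phi(t)=m^{-2}$, and put $\beta_m=m^{-2}(w/\phi)(t)^2$. Since $\phi(t)\asymp tm^{-2}$, we have $t\beta_m\asymp b_m$.

The functions $(1-u^2)^{1/2}p_i'(u)$ are orthogonal, with squared norms $i(i+1)$. Bessel's inequality therefore gives $\|Qh\|_2^2\le m^{-2}\int(1-u^2)(dh/du)^2du$. Apply this after replacing $h$ by the constant $h(\pm t)$ on each of the ranges $\pm v>t$. We obtain
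$$\|Qh\|_2^2\lesssim m^{-2}\int_{|v|<t}\frac{(\partial_vh)^2}{\langle v\rangle}\,dv+\int_{|v|>t}h^2\phi\,dv+m^{-2}\{h(t)^2+h(-t)^2\}.$$
Since $1/2<a<1$, it follows that
$$|h|+|\partial_vh|/\langle v\rangle\lesssim\big(1+\big||v|-t\big|\big)\,w/\phi\quad\Longrightarrow\quad\|Qh\|_2^2\lesssim\beta_m. \tag{4.4}$$
This applies to $f_\theta$ and to $t^{-1}\partial f_\theta$. Hence $\partial(I-I_m)=2\int(Qf_\theta)(Q\partial f_\theta)=O(t\beta_m)$.

Now take $g=g_b$ and $f=f_{e_1}$, and differentiate in direction $e_2$. By (2.6), implication (4.4) also applies to $\partial f-c_2tf$. Since $\partial I(e_1)=0$,
$$-\partial I_m(e_1)=2c_2t\|Qf\|_2^2+O(\beta_m).$$
It remains to show that $\|Qf\|_2^2\gtrsim\beta_m$. A polynomial of degree $j$ has supremum at most $j+1$ times its $L^2$ norm. Summing over dyadic blocks, and using (4.4) and $s<2$, we get
$$\|\Pi f\|_\infty\lesssim1+\sum_{4\le2^j\le m}2^j\beta_{2^j}^{1/2}\lesssim(w/\phi)(t).$$
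Thus $f\ge2\|\Pi f\|_\infty$ for $v\ge t+C/t$, if $C$ is a large constant. On that range $|Qf|\ge f/2$, and the integral of $f^2\,du$ over it is $\asymp\beta_m$. □

Put $\rho=|\sin\psi|+m^{-1}$, define $\bar\rho$ similarly, and let $\rho_*(y)$ be the minimum of $\rho$ over $\theta$. Mills' ratio gives
$$\sin^2\psi\asymp\phi(v)/\langle v\rangle,\qquad |\partial_v\psi|\asymp\langle v\rangle\sin\psi,\qquad|\partial_v^2\psi|\lesssim\langle v\rangle^2\sin\psi. \tag{4.5}$$
Fix any $\alpha\in(1/2,a)$. By (2.3), the function $F_\theta(\psi)=f_\theta(\cos\psi)$ satisfies
$$|\partial^i\partial_\psi^jF_\theta|\lesssim(\sin\psi)^{2\alpha-2-j},\qquad i+j\le2. \tag{4.6}$$
The density of $\psi$ is $O\{(\sin\psi)^{2\alpha-1}\}$, and $P(\rho_*\le x)\lesssim x^{2\alpha}$. Both statements remain true if $g$ is weighted by a power of $\langle y\rangle$. Since $m\le n$ and $\alpha$ is arbitrary, we may replace $\alpha$ by $a$ in powers of $\rho$ and $m$ whenever we use $\prec$.

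**LEMMA 4.2.** *Let $M=(\rho\bar\rho)^{-1/2}\,m/(1+m|\psi-\bar\psi|)$.*

(i) *$|\partial_\psi^i\partial_{\bar\psi}^jK|\lesssim m^{i+j}M$ for fixed $i,j\ge0$.*

(ii) *$|(d/dv)K(u,u)|\lesssim\langle v\rangle m/\rho$.*

(iii) *$K(u,\bar u)\gtrsim m/\rho$ if $m\sin\psi$ is sufficiently large and $m|\psi-\bar\psi|$ is sufficiently small.*

**PROOF.** Let $W_m(x)=(2\pi)^{-1}\sum_j\lambda(j/m)e^{\mathrm ijx}$, where $\lambda\ge0$ is smooth, even, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. By Poisson summation,
$$|W_m^{(j)}(x)|\lesssim m^{1+j}(1+m|x|)^{-D},\qquad|x|\le\pi,$$
for every $D$. Convolution with $W_{2m}$ reproduces trigonometric polynomials of degree $m$. This gives a local Bernstein inequality. Suppose such a polynomial has a majorant that changes by at most a fixed power of $1+m|x|$ under a shift $x$. Then each differentiation multiplies the majorant by $O(m)$. Powers of $\rho$, and the even periodic extension of $M$, are such majorants.

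By [13, Theorem 7.3.3], $|P_i(\cos\psi)|\le\min\{1,(i\sin\psi)^{-1/2}\}$. Hence
$$|K|\lesssim m(\rho\bar\rho)^{-1/2},\qquad|P_m|\lesssim(m\rho)^{-1/2},\qquad\sin\psi\,|P_m'(u)|\lesssim(m/\rho)^{1/2}.$$
The Christoffel–Darboux formula and the identity $(1-u^2)P_m'=(m+1)(uP_m-P_{m+1})$ give
$$2K=(m+1)P_m(u)P_m(\bar u)+\frac{P_m(u)(1-\bar u^2)P_m'(\bar u)-P_m(\bar u)(1-u^2)P_m'(u)}{u-\bar u}.$$
Since $(\sin\psi+\sin\bar\psi)/|u-\bar u|\le2/|\psi-\bar\psi|$, we obtain $|K|\lesssim M$. The local Bernstein inequality completes (i).

The identity $(2i+1)P_i=P_{i+1}'-P_{i-1}'$ gives $(d/du)K(u,u)=P_m'P_{m+1}'$ by telescoping. With (4.5), this proves (ii).

For (iii), the function $W_m(\bar\psi-\psi)+W_m(\bar\psi+\psi)$ is a polynomial in $\bar u$ of degree at most $m$. Its value at $u$ is $\gtrsim m$, and its squared $L^2$ norm is $O(m\rho)$. The reproducing property gives $K(u,u)\gtrsim m/\rho$. Now use the derivative bound in (i). □

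**LEMMA 4.3.** *If $\|g\|_a\lesssim1$, then $\ell_\theta=\Gamma_\theta+R_\theta$, where*
$$|\partial\Gamma_\theta(y)|\lesssim\langle y\rangle^2\rho^{2\alpha-2},\qquad|\partial^iR_\theta(y)|\lesssim\langle y\rangle^2m^{1/2-2\alpha}\rho^{-3/2}(m\rho)^i,\quad i=0,1.$$
*If $\alpha\ge3/4$, then also $|\partial\ell_\theta(y)|\lesssim\langle y\rangle^2\rho^{2\alpha-2}$ and $|\partial^2\ell_\theta(y)|\lesssim m\langle y\rangle^4$.*

**PROOF.** We bound derivatives in $(\theta,\psi)$; the chain rule and (4.5) then give the stated bounds. Extend $F_\theta$ evenly and periodically, and put $\Gamma=W_m*F_\theta$. This is a polynomial in $u$ of degree at most $m$, so $R=\Pi(F-\Gamma)$.

The singularity $|\sin\psi|^{2\alpha-2}$ is integrable. Splitting into intervals of length $1/m$ shows that its convolution with $|W_m^{(j)}|$ is $O(m^j\rho^{2\alpha-2})$. The bound for shifts $|x|\ge\rho/4$ gains an arbitrary power of $(m\rho)^{-1}$. When $\sin\psi>1/m$, treat the smaller shifts by Taylor's formula and (4.6), using that $W_m$ is even and has integral one. When $\sin\psi\le1/m$, we have $m\rho\asymp1$ and no expansion is needed. The result is
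$$|\partial\Gamma|+\rho|\partial_\psi\Gamma|\lesssim\rho^{2\alpha-2},\qquad|\partial^i(F-\Gamma)|\lesssim(\sin\psi)^{2\alpha-2}(m\rho)^{i-2},\quad i=0,1.$$
By Lemma 4.2(i),
$$|\partial^iR|\lesssim\rho^{-1/2}\int_0^\pi\bar\rho^{\,2\alpha-3/2}(m\bar\rho)^{i-2}\,\frac{m\,d\bar\psi}{1+m|\psi-\bar\psi|}.$$
Where $\bar\rho<\rho/2$, we have $|\psi-\bar\psi|\ge\rho/2$. That range contributes $O\{m^{1/2-2\alpha}\rho^{-3/2}(m\rho)^i\}$.

Split the remaining range at $|\psi-\bar\psi|=\rho$, beyond which $|\psi-\bar\psi|\ge\bar\rho/2$. It contributes $O\{\rho^{2\alpha-2}(m\rho)^{i-2}\log(2+m\rho)\}$, which is of no larger order. The local Bernstein inequality bounds $\partial_\psi R$, and the first assertion follows.

If $\alpha\ge3/4$, these bounds give $|\partial\Pi f|+\rho|\partial_\psi\Pi f|\lesssim\rho^{2\alpha-2}$. A further $\psi$-derivative costs a factor $m$, and $\|\Pi\partial^2f\|_\infty\lesssim m\|\partial^2f\|_2\lesssim m$. This proves the last assertion. □

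Next we bound increments of the random terms. Put $\sigma(x)=m^{1/2}x^{2a-3/2}/n$.

**LEMMA 4.4.** *Suppose that $\|g\|_a\lesssim1$ and that $\rho_*\gtrsim r$ on the support of $g$, where $1/m\le r\le1$ and $nr^{2a}\gtrsim(mr)^{1/2}$. Then, for $n^{-2}\le\eta\lesssim1$ and uniformly in $d(\theta,\theta')\le\eta$,*
$$S_1(\theta)-S_1(\theta')\prec n^{-1/2}\max_{r\le x\le1}\big\{\eta x^{3a-2}+m^{1/2-2a}x^{a-3/2}\min(1,\eta mx)\big\}, \tag{4.7}$$
$$S_2(\theta)-S_2(\theta')\prec\max_{r\le x\le1}\sigma(x)\min(1,\eta mx). \tag{4.8}$$
*Moreover, $E(\partial S_2)^2\lesssim m^3/n^2$, $\sup|\partial^2S_2|\prec m^{5/2}/n$ and $\sup|\partial S_3|=O_p(m/n)$. If $a>3/4$, then $E(\partial S_1)^2\lesssim1/n$ and $\sup|\partial^2S_1|\prec m/n^{1/2}$.*

**PROOF.** By Lemma 4.3, on the set where $\rho_*\asymp x$,
$$\ell_\theta-\ell_{\theta'}\prec\eta x^{2a-2}+m^{1/2-2a}x^{-3/2}\min(1,\eta mx).$$
This set has probability $\prec x^{2a}$. Sum over dyadic $x$ and apply Bernstein's inequality. Its supremum term is dominated because $nr^{2a}\gtrsim1$. This gives (4.7).

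Use a smooth dyadic partition of unity in $\rho+\bar\rho$ to split $H_\theta$ into $O(\log n)$ pieces, on which $\rho+\bar\rho\asymp x$. Let $M_x$ be $M$ restricted to such a set. By Lemma 4.2(i) and (4.5), the $i$th $\theta$-derivative of a piece is $O\{(mx)^iM_x\}$, apart from powers of $\langle y\rangle\langle\bar y\rangle$. On this set, either $\rho\asymp\bar\rho\asymp x$ or $|\psi-\bar\psi|\gtrsim x$. Integration in these two cases gives
$$\sup M_x\lesssim m/x,\qquad\sup_yEM_x(y,Y)^2\lesssim mx^{2\alpha-3},\qquad EM_x^2\lesssim mx^{4\alpha-3}. \tag{4.9}$$
By (2.7), the $i$th derivative of the corresponding piece of $S_2$ is
$$\prec(mx)^i\sigma(x)\big\{1+(nx^{2a})^{-1/2}+(mx)^{1/2}/(nx^{2a})\big\}\lesssim(mx)^i\sigma(x).$$
The cases $i=0,1$ give (4.8), and $i=2$ gives the bound on $\partial^2S_2$. Also $E(\partial H_\theta)^2\lesssim\sum_xm^3x^{4\alpha-1}\lesssim m^3$.

By Lemma 4.2(ii), $|\partial H_\theta(y,y)|\lesssim m\langle y\rangle^2/\rho_*$. This has expectation $O(m)$ because $2\alpha>1$, which gives the bound on $S_3$. The final assertions follow from Lemma 4.3 with $\alpha=3/4$ and Bernstein's inequality. □

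The lemma applies to every $g\in\mathcal G$, with $r=1/m$, as long as $m^{2a}\lesssim n$. We record two consequences for $Z=\hat I_m-I_m$.

First, if $a>3/4$ and $m\lesssim n^{1/3}$, then uniformly in $\theta$,
$$|Z(\theta)-Z(\theta_1)|\le O_p(n^{-1/2})\,d(\theta,\theta_1)+o_p(1)\,d(\theta,\theta_1)^2. \tag{4.10}$$
Second, if $a\le7/8$ and $m\lesssim n^{1/q}$, then for each $\varepsilon>0$ and uniformly in $\theta$,
$$|Z(\theta)-Z(\theta_1)|\le O_p\{n^\varepsilon(m^q/n)^{1/2}\}\,m^{-s}\{d(\theta,\theta_1)+m^{-s}\}. \tag{4.11}$$

To verify (4.11), note that $q\ge\max(2a,2s,1+s)$, and take dyadic $\eta\ge m^{-s}$. The term $S_3$ contributes $O_p(\eta m/n)$, which is admissible. When $a\ge3/4$, the right sides of (4.7) and (4.8) are $O\{\eta(n^{-1/2}+m^{3/2}/n)\}$, which is also admissible.

When $a<3/4$, bound the minimum in (4.7) by $(\eta mx)^{3/2-a}$, and that in (4.8) by $(\eta mx)^{3/2-2a}$. The total is at most a constant times
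$$\eta n^{-1/2}+\eta^{3/2-a}m^{2-3a}n^{-1/2}+\eta^{3/2-2a}m^{2-2a}n^{-1}.$$
After division by $\eta m^{-s}$, these terms are at most
$$(m^{2s}/n)^{1/2},\qquad(m^{1+s/2+s^2/2}/n)^{1/2},\qquad m^{1+s+s^2/2}/n .$$
This proves (4.11).

To exclude large $m$, we need the sharp constant in the maximum of nearly independent martingales. We obtain it by the standard truncated second moment method. In the next lemma, angle brackets denote terminal predictable variation and covariation.

**LEMMA 4.5.** *For each $n$, let $X^1,\dots,X^J$ be the terminal values of martingales that start at zero and share a filtration, where $J\to\infty$ and $\log J\lesssim\log n$. Let $c>0$, and let $\mathcal A$ be an event with $P(\mathcal A^c)=O(n^{-D})$ for all $D$. Suppose that the increments have predictable bounds which on $\mathcal A$ are at most $n^{-c}$, and that $|\langle X^b\rangle-1|\le n^{-c}$ on $\mathcal A$ for all $b$. Then*
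$$\max_bX^b\le\{1+o_p(1)\}(2\log J)^{1/2}.$$
*Equality holds if also $|\langle X^b,X^{b'}\rangle|\le n^{-c}$ on $\mathcal A$ for all $b\ne b'$.*

**PROOF.** Stop each martingale just before its increment bound exceeds $n^{-c}$ or its predictable variation exceeds $2$. This changes nothing on $\mathcal A$. For $|\lambda|\lesssim(\log n)^{1/2}$, expansion of the conditional cumulant generating functions gives
$$E\exp(\lambda X-\lambda^2\langle X\rangle/2)=1+o(1),$$
uniformly for $X=X^b$ and $X=X^b+X^{b'}$. These exponentials have second moments bounded by a power of $n$, so $\mathcal A^c$ contributes $o(1)$. Hence
$$E(e^{\lambda X^b};\mathcal A)\sim e^{\lambda^2/2}.$$
Markov's inequality and a union bound give the first assertion.

Under the further hypothesis, $E(e^{\lambda(X^b+X^{b'})};\mathcal A)\sim e^{\lambda^2}$. Fix a small $\varepsilon>0$, define $\lambda>0$ by $(\frac12+2\varepsilon)\lambda^2=\log J$, and put
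$$U_b=e^{\lambda X^b-\lambda^2/2}\,1\{\mathcal A,\ |X^b-\lambda|\le\varepsilon\lambda\}.$$
The exponential moments at $(1\pm\varepsilon)\lambda$ show that $EU_b\to1$. Also $EU_bU_{b'}\le1+o(1)$ for $b\ne b'$, and $EU_b^2\lesssim e^{(1/2+\varepsilon)\lambda^2}=o(J)$. Thus $J^{-1}\sum U_b\to1$ in probability. In particular, some $X^b$ is at least $(1-\varepsilon)\lambda$ with probability tending to one. □

**LEMMA 4.6.** *Assume (4.1), and let $\varepsilon>0$ be sufficiently small.*

(i) *If $g=g_c$ and $m/n^{1/3}\to\infty$, then $d(\hat\theta,\theta_1)\gtrsim\min(m^{3/2}/n,\ n^{-2/5-2\varepsilon})$ with probability bounded away from zero.*

(ii) *If $a<3/4$ and $m\ge n^{(1-\varepsilon)/q}$, then there are $g_n\in\mathcal G$ under which $P\{d(\hat\theta,\theta_1)\ge n^{-\gamma-2\varepsilon}\}\to1$.*

**PROOF.** Since $g_c$ has compact support, the preceding bounds apply to it with any $a<1$. Whenever $g=g_c$, we use them with $a=7/8$.

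*Step 1: part (i) for $m\le n^{2/5+\varepsilon}$.* At $e_1$, in direction $e_2$,
$$\partial H=z_1\partial_vH+\bar z_1\partial_{\bar v}H .$$
The two terms are orthogonal because $g_c$ is even in $z_1$. For $\bar v$ near zero, Lemma 4.2(i) and (iii) show that $H$ changes by $\gtrsim m$ over a $v$-interval of length $O(1/m)$. Hence $E(\partial H)^2\gtrsim m^3$. By Lemma 4.3, $\partial\ell$ is bounded on the support. Therefore $\partial S_2(e_1)$ has variance $\asymp m^3/n^2$.

By (2.7) and (4.9), its fourth moment is of the order of its squared variance. It has mean zero, so by the Paley–Zygmund inequality each of the events $\pm\partial S_2(e_1)>cm^{3/2}/n$ has probability bounded away from zero. Since $I_m$ is nonrandom and $\partial S_1(e_1)=O_p(n^{-1/2})$, we get
$$|\nabla(\hat I_m-S_3)(e_1)|\gtrsim m^{3/2}/n$$
with probability bounded away from zero.

At $\hat\theta$, the same gradient is $O_p(m/n)$. By Lemmas 4.1 and 4.4, the Hessian of $\hat I_m-S_3$ is at most $C+n^\varepsilon m^{5/2}/n$ with probability tending to one. The assertion follows from the mean value theorem.

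*Step 2: parameters for the remaining cases.* For part (i) with $m>n^{2/5+\varepsilon}$, take $g=g_c$, $r=1$ and $\eta=n^{-2/5}$.

For part (ii), put
$$\mu=n^{1/q},\qquad r=\mu^{s-1+2\varepsilon},\qquad\eta=\mu^{-s-3\varepsilon/4}.$$
Let $t>0$ be the value of $v$ at which $\sin\psi=r$. With $\chi$ as in Section 3, take
$$g_n=g_c+\delta\big[w(t)\,\chi\{t(v-t)\}^2\,\xi(z)\big]^\natural .$$
For small fixed $\delta$, this belongs to $\mathcal G$ and has $\theta_1=e_1$.

In both cases, $\sin\psi\gtrsim r$ on the support for every $\theta$. For $\theta=e_1$, the density of $\psi$ is at least $n^{-o(1)}r^{2a-1}$ on an interval of length $\asymp r$ on which $\sin\psi\asymp r$.

Write $\sigma=\sigma(r)$, $\nu=mr$ and $N=nr^{2a}$. For some $c\in(0,\varepsilon)$, each of the quantities
$$\frac{\eta^2}\sigma,\qquad\frac1{\eta\nu},\qquad\frac{\nu^{1/2}}N,\qquad\eta r^{1/2-a},\qquad\frac{\eta(1+r^{3a-2})}{n^{1/2}\sigma},\qquad\frac{n^{1/2}}{m^{2a}r^a} \tag{4.12}$$
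is $O(n^{-c})$. This is immediate when $r=1$. In part (ii),
$$\nu\ge\mu^{s+\varepsilon},\qquad\sigma\ge\mu^{-2s-\varepsilon(3/2-s)},$$
so the first two quantities are at most $\mu^{-\varepsilon s}$ and $\mu^{-\varepsilon/4}$. Substituting $n=\mu^{1+s+s^2/2}$ and $\mu^{1-\varepsilon}\le m\le n$ shows that the other four are $O(\mu^{-s/4+C\varepsilon})$.

*Step 3: reduction to $S_2$.* The mean $E\hat I_m$ has bounded Hessian. This follows from Lemma 4.1 and
$$|\partial^2ES_3|=\Big|n^{-1}\int K(u,u)\,\partial^2f_\theta\,du\Big|\lesssim m/n\le1 .$$
By Lemma 4.2(ii) and Bernstein's inequality,
$$\partial(S_3-ES_3)\prec mr^{a-1}n^{-3/2}\le\sigma r^{1/2-a}.$$
Together with (4.7) and (4.12), this shows that the increments of $S_1$ and of $S_3-ES_3$ within distance $2\eta$ of $e_1$ are $\prec n^{-c}\sigma$.

*Step 4: moments of $S_2$.* Put $\tau^2=E(H^\circ_{e_1})^2$. Since $\Pi$ is an orthogonal projection, $H_\theta$ defines an operator on $L^2(g)$ of norm at most $\sup f_\theta\prec r^{2a-2}=n\sigma\nu^{-1/2}$. Consequently, centring changes $EH_\theta H_{\theta'}$ by an amount $\prec(n\sigma)^2/\nu$.

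By (4.9), $EH_\theta^2\prec(n\sigma)^2$. Lemma 4.2(iii) and the density bound in Step 2 give $EH_{e_1}^2\ge n^{-o(1)}(n\sigma)^2$. Thus $\tau\prec n\sigma\prec\tau$, and
$$\|H_\theta^\circ\|_{\rm op}\prec\frac{\tau}{\nu^{1/2}},\qquad\sup_yEH^\circ_\theta(y,Y)^2\prec\frac{\tau^2n}N,\qquad\sup|H^\circ_\theta|\prec\frac{\tau n\nu^{1/2}}N. \tag{4.13}$$
By (4.6) and (4.9), $\partial EH_\theta^2=2\iint K^2\,\partial f_\theta(u)\,f_\theta(\bar u)\,du\,d\bar u\prec\tau^2$. Hence
$$\tau^{-2}E(H_\theta^\circ)^2-1\prec\eta+\nu^{-1}\qquad\text{if }d(\theta,e_1)\le2\eta. \tag{4.14}$$

The function $\sin\psi=2\{\Phi(1-\Phi)\}^{1/2}$ is log-concave in $v$. By (4.5) and Jensen's inequality, $|\psi-\bar\psi|\gtrsim(\rho\bar\rho)^{1/2}|v-\bar v|$ on the support. Therefore
$$|H_\theta(y,\bar y)|\lesssim\{\rho_*(y)\rho_*(\bar y)\}^{-1}\min\{m,|\theta\cdot(y-\bar y)|^{-1}\}.$$
Also $g/\rho_*^2\prec r^{2a-2}$, and the support has diameter $O(\log n)$. Integrate with $\theta\cdot(y-\bar y)$ and $\theta'\cdot(y-\bar y)$ as two of the coordinates. The Jacobian is $\sin d(\theta,\theta')$, so $E|H_\theta H_{\theta'}|\prec r^{4a-4}/d(\theta,\theta')$. Thus
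$$\tau^{-2}EH_\theta^\circ H_{\theta'}^\circ\prec\{\nu\,d(\theta,\theta')\}^{-1}. \tag{4.15}$$

*Step 5: the martingale.* As in [8] and [10], $X(\theta)=nS_2(\theta)/(2^{1/2}\tau)$ is a martingale sum, with increments
$$2^{1/2}(n\tau)^{-1}\sum_{i<j}H_\theta^\circ(Y_i,Y_j).$$
Take the supremum over possible values of $Y_j$ to obtain a predictable bound. By (4.13), Bernstein's inequality and a polynomial grid on the support, that bound is $\prec N^{-1/2}+\nu^{1/2}/N$.

The predictable covariation of $X(\theta)$ and $X(\theta')$ is
$$2(n\tau)^{-2}\sum_j\sum_{i,i'<j}G(Y_i,Y_{i'}),$$
where $G$ is the symmetrization of the degenerate kernel $E\{H^\circ_\theta(y,Y)H^\circ_{\theta'}(\bar y,Y)\}$. By (4.13),
$$EG^2\prec\frac{\tau^4}\nu,\qquad\sup_yEG(y,Y)^2\prec\frac{\tau^4n}{N\nu},\qquad\sup|G|\prec\frac{\tau^2n}N,\qquad E|G(Y,Y)|\prec\tau^2 .$$
Apply (2.7) to the terms with $i\ne i'$, and Bernstein's inequality to those with $i=i'$. The covariation then differs from $\tau^{-2}EH_\theta^\circ H_{\theta'}^\circ$ by an amount $\prec\nu^{-1/2}+N^{-1/2}$.

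By (4.12), (4.14) and (4.15), Lemma 4.5 now applies to polynomially many directions within $2\eta$ of $e_1$. Its equality assertion applies if they are $n^{c/8}/\nu$ apart.

*Step 6: two caps.* Let $\mathcal C_0$ be the cap of radius $\eta n^{-c/2}$ around $e_1$. Let $\mathcal C_1$ be the cap of radius $\eta/2$ centred at distance $\eta$ from $e_1$ in the direction of $\nabla E\hat I_m(e_1)$. If that gradient vanishes, use any direction. By Taylor's formula,
$$\min_{\mathcal C_1}E\hat I_m\ge\max_{\mathcal C_0}E\hat I_m-O(\eta^2).$$

Choose $J_1\asymp(\eta\nu n^{-c/8})^{p-1}$ points of $\mathcal C_1$ that are $n^{c/8}/\nu$ apart. Cover $\mathcal C_0$ by a net of mesh $n^{-c/8}/\nu$ with $J_0\asymp(\eta\nu n^{-3c/8})^{p-1}$ points. By (4.8), replacing $\mathcal C_0$ by this net changes the maximum of $S_2$ by an amount $\prec n^{-c'}\sigma$, for some $c'>0$. In part (ii) this uses $\min(1,x)\le x^{3/2-2a}$.

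This error, the errors in Step 3, and $\eta^2$ are all $o_p(\tau/n)$. Lemma 4.5 therefore gives
$$\frac n{2^{1/2}\tau}\Big(\max_{\mathcal C_1}\hat I_m-\max_{\mathcal C_0}\hat I_m\Big)\ge(2\log J_1)^{1/2}-(2\log J_0)^{1/2}-o_p\{(\log n)^{1/2}\}.$$
Since $J_1/J_0\gtrsim n^{c/4}$ and $\log J_1\lesssim\log n$, the right side is positive with probability tending to one. On that event, $d(\hat\theta,e_1)>\eta n^{-c/2}$. This proves both parts. □

**PROOF OF THEOREMS 4.1 AND 4.2.** *Upper bounds.* Write $d=d(\hat\theta,\theta_1)$. By (2.2) and Lemma 4.1,
$$\kappa d^2\le Cb_md+|Z(\hat\theta)-Z(\theta_1)|.$$
The left inequality in (4.2) is equivalent to $b_m=O(n^{-1/2})$, and the two inequalities are compatible exactly when $a>7/8$. Under (4.2), bound (4.10) therefore gives $d=O_p(n^{-1/2})$. If $a\le7/8$ and $m\asymp n^{1/q}$, then (4.11) gives $d=O_p(n^\varepsilon m^{-s})=O_p(n^{-\gamma+\varepsilon})$.

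*Too few terms.* Let $g=g_b$, and suppose that
$$\sup_{d(\theta,\theta_1)\le b_m}|Z(\theta)-Z(\theta_1)|=o_p(b_m^2). \tag{4.16}$$
Move a distance $cb_m$ from $\theta_1$ along $\nabla I_m(\theta_1)$, with $c$ small. By Lemma 4.1, the value of $I_m$ there exceeds all its values within $cb_m/2$ of $\theta_1$ by a positive multiple of $b_m^2$. Hence (4.16) implies
$$P(d>cb_m/2)\to1. \tag{4.17}$$

*Necessity of (4.2).* If $m/n^{1/3}\to\infty$ along a subsequence, Lemma 4.6(i) excludes $\sqrt n$-consistency at $g_c$. Otherwise $m\lesssim n^{1/3}$, and failure of (4.2) means that $n^{1/2}b_m\to\infty$ along a subsequence. Along it, (4.16) follows from (4.10) if $a>3/4$. It follows from (4.11) if $a\le3/4$, because then $q\le5/2$. By (4.17), $\sqrt n$-consistency fails at $g_b$.

*The lower bound in Theorem 4.2.* For $a=7/8$ it follows from Theorem 3.1. Let $a<7/8$ and let $\varepsilon$ be small. By passing to subsequences, it suffices to treat two cases.

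If $m\le n^{(1-\varepsilon)/q}$, then (4.11) implies (4.16). Thus (4.17) holds, and $b_m\ge n^{-\gamma}$ for large $n$.

If $m>n^{(1-\varepsilon)/q}$ and $a<3/4$, apply Lemma 4.6(ii). If instead $3/4\le a<7/8$, then $q<3$, $\gamma\ge2/5$ and $m^{3/2}/n\ge n^{-\gamma-\varepsilon}$, so Lemma 4.6(i) applies.

In every case, some member of $\mathcal G$ has $d\gtrsim n^{-\gamma-2\varepsilon}$ with probability bounded away from zero. Since $\varepsilon$ is arbitrary, the theorem follows. □

## References

[1] BERRETT, T. B. and SAMWORTH, R. J. (2023). Efficient functional estimation and the super-oracle phenomenon. *Ann. Statist.* **51** 668–690.

[2] BICKEL, P. J. and RITOV, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

[3] BIRGÉ, L. and MASSART, P. (1995). Estimation of integral functionals of a density. *Ann. Statist.* **23** 11–29.

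[4] COOK, D., BUJA, A. and CABRERA, J. (1993). Projection pursuit indexes based on orthonormal function expansions. *J. Comput. Graph. Statist.* **2** 225–250.

[5] DITZIAN, Z. and TOTIK, V. (1987). *Moduli of Smoothness.* Springer, New York.

[6] FRIEDMAN, J. H. (1987). Exploratory projection pursuit. *J. Amer. Statist. Assoc.* **82** 249–266.

[7] GINÉ, E., LATAŁA, R. and ZINN, J. (2000). Exponential and moment inequalities for $U$-statistics. In *High Dimensional Probability II* 13–38. Birkhäuser, Boston. arXiv:math/0003228.

[8] HALL, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14** 1–16.

[9] HALL, P. (1988). Estimating the direction in which a data set is most interesting. *Probab. Theory Related Fields* **80** 51–78.

[10] HALL, P. (1989). On polynomial-based projection indices for exploratory projection pursuit. *Ann. Statist.* **17** 589–605.

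[11] HAN, Y., JIAO, J. and WEISSMAN, T. (2016). Minimax rate-optimal estimation of divergences between discrete distributions. arXiv:1605.09124.

[12] KAVALIAUSKAS, M. (2013). Legendre polynomial order selection in projection pursuit density estimation. *Lietuvos Matematikos Rinkinys Ser. B* **54** 23–28.

[13] SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.
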